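# Secret Key Establishment over a Pair of Broadcast Channels with a Weak Backward Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Secret Key Establishment (SKE) in the 2DMBC setup of Ahmadi and Safavi-Naini, where the only resources are two independent discrete memoryless broadcast channels in opposite directions. We prove a new lower bound on the secret-key capacity, using a two-round protocol in which Bob keeps only blocks with unusually favorable noise. We also prove new upper bounds for any number of rounds.

We compare the bounds for a fixed forward channel whose two outputs are independent given the input, as the capacity $C_b$ of the link from Bob to Alice tends to zero. If Eve is strictly less noisy than Bob, the secret-key capacity is $(\Theta+o(1))\,C_b\log(1/C_b)$ for a single-letter constant $\Theta\ge0$. If Bob's transition probabilities are also positive, then $\Theta=0$, and we determine the capacity up to $o(C_b)$ for every backward channel that is physically degraded in Alice's favor. On suitable binary symmetric channels, the new lower bound exceeds the earlier one by an arbitrarily large factor. If Bob is strictly less noisy and has positive transition probabilities, one-way wiretap coding is exactly optimal below an explicit threshold on $C_b$.

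## I. Introduction

In Secret Key Establishment (SKE), Alice and Bob must agree on a random string that stays hidden from a passive eavesdropper, Eve, who has unlimited computing power. The rate they can reach depends on the setup, that is, on the channels and sources they are given.

Wyner [3] and Csiszár and Körner [4] solved the setup with one Discrete Memoryless Broadcast Channel (DMBC). Maurer [5] and Ahlswede and Csiszár [6] added free public discussion, which can yield a key even when Eve has the better channel. Later setups include rate-limited discussion [7], a source together with a DMBC [8], [9], secure feedback [10], generalized feedback [11], and two-way wiretap channels [12].

Ahmadi and Safavi-Naini [1] introduced the 2DMBC setup, which has one DMBC in each direction and charges for every use of either. Their main theorem is a lower bound achieved in two rounds. It meets their upper bound for physically degraded channels. In [2] they showed that it is also optimal for stochastically degraded channels with independent components, provided one party sends only i.i.d. symbols. The unrestricted case was left open.

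The gap is large when the backward link is weak. The upper bound of [1], like the more general bound of Gohari and Kramer [13], has a forward term that remains valid under free public discussion. That term does not shrink when Bob can send almost nothing.

### A. Our work

*1) Lower bound:* We strengthen the main theorem of [1] by a new term, valid for every 2DMBC. For a binary symmetric forward channel with independent noises, where Eve is slightly better than Bob, the improvement factor can be arbitrarily large when the backward link is weak. Hence the formula of [2] is not the capacity once the i.i.d. restriction is removed.

*2) Upper bound:* We prove two bounds that charge for what Alice learns about the forward noise. Both allow any number of rounds. The first holds for every 2DMBC, and the second assumes that the forward DMBC has independent components.

*3) Weak backward links:* For a forward DMBC with independent components, the new bounds meet in three cases.

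- If Eve is strictly less noisy, they give the coefficient of $C_b\log(1/C_b)$ as $C_b\to0$, for every backward DMBC.
- If, in addition, Bob's channel is positive, that coefficient is zero. They then give the capacity up to $o(C_b)$ for every obversely degraded backward DMBC.
- If Bob is strictly less noisy and his channel is positive, they give the exact capacity for all $C_b$ below an explicit threshold.

### B. Discussion

*1) Origins of the protocol:* Keeping only favorable blocks goes back to Maurer's advantage distillation [5], and underlies ARQ-based key sharing over fading channels [14]. We combine it with erasure decoding [15] and with pulse-position signaling as in [16]. The outer code is that of [1]. Our contribution is an inner code with the best asymptotic ratio of key to feedback in the first two cases above. Liu, Cuff and Verdú [17], [18] studied key per communicated bit for a given i.i.d. source. Here Alice designs the source and may give it memory.

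*2) Origins of the converses:* Replacing a channel by a useless one is a standard device; see [19] for wiretap channels with discussion. Comparing Eve with another receiver follows [20]. Test channels that depend on both input and output appear in the relay bound of El Gamal, Gohari and Nair [21]. Related relay bounds are in [22], [23].

*3) Limits of the results:* We do not determine the capacity of a general 2DMBC. In the linear regime, a backward DMBC that is not obversely degraded can leave a gap of up to $C_b+o(C_b)$ between our bounds.

### C. Notation

Alphabets are finite and logarithms are natural. Bold letters denote blocks. We write $h$ and $d(\cdot\|\cdot)$ for binary entropy and divergence, $[x]_+=\max\{0,x\}$, and $\log_+x=[\log x]_+$. The output distribution of a channel $W$ under input $P$ is $PW$, and
$$D(\tilde W\|W|Q)=\sum_xQ(x)D(\tilde W(\cdot|x)\|W(\cdot|x)).$$
The symbol $\ll$ denotes absolute continuity, taken row by row for channels.

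### D. Paper organization

Section II fixes the model. Sections III and IV state the lower and upper bounds. Section V shows where they meet, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries and Definitions

The forward DMBC $W_f(y,z|x)$ takes Alice's input $X$ and gives $Y$ to Bob and $Z$ to Eve. Its marginals are $W_Y$ and $W_Z$, and we discard output letters that never occur. Its secrecy capacity [4] is
$$C_s=\max_{U\leftrightarrow X\leftrightarrow(Y,Z)}[I(U;Y)-I(U;Z)].$$
The independent backward DMBC $W_b$ takes Bob's input $X_b$ and gives $Y_b$ to Alice and $Z_b$ to Eve. We put $C_b=\max I(X_b;Y_b)$.

A protocol uses the two channels $n_f$ and $n_b$ times, in an order fixed in advance. Each input may depend on the sender's past view and private randomness. At the end, one party outputs $S\in\mathcal S$ and the other outputs $\hat S\in\mathcal S$.

**Definition 1** ([1])**.** A protocol is *$(R,\delta)$-secure* if
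$$\frac{H(S)}{n_f+n_b}>R-\delta,\qquad \Pr(\hat S\ne S)<\delta,\qquad \frac{H(S|View_E)}{H(S)}>1-\delta,$$
where $View_E$ consists of Eve's outputs from both channels. The *secret-key capacity* $C_{sk}$ is the supremum of the rates $R$ for which such protocols exist for every $\delta>0$.

We adopt the usual convention, needed for Fano's inequality, that $\log|\mathcal S|\le c_0(n_f+n_b)$ with $c_0$ independent of $\delta$.

For a Markov chain $T_b\leftrightarrow U_b\leftrightarrow X_b\leftrightarrow(Y_b,Z_b)$, let
$$I_b=I(U_b;Y_b),\qquad R_b=[I(U_b;Y_b|T_b)-I(U_b;Z_b|T_b)]_+. \tag{1}$$

**Lemma 1** ([1, Theorem 1 and Appendix A]; see also [8], [9])**.** Let $V\leftrightarrow Y\leftrightarrow(X,Z)$, and let $n_f,n_b$ satisfy $n_fI(V;Y|X)<n_bI_b$. Then the rate
$$\frac{n_f[I(V;X)-I(V;Z)]+n_bR_b}{n_f+n_b} \tag{2}$$
is achieved by two-round protocols that use the channels in the ratio $n_f:n_b$.

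Let $L_A$ be the supremum of (2), and let $L_B$ be its counterpart with the parties exchanged. The main theorem of [1] is $C_{sk}\ge\max\{L_A,L_B\}$.

**Definition 2.** The forward DMBC has *independent components* if $W_f(y,z|x)=W_Y(y|x)W_Z(z|x)$. Bob's channel is *positive* if $w=\min_{x,y}W_Y(y|x)>0$. The backward DMBC is *obversely degraded* if $X_b\leftrightarrow Y_b\leftrightarrow Z_b$.

**Definition 3.** Eve is *strictly less noisy*, with constant $\eta<1$, if
$$D(QW_Y\|PW_Y)\le\eta\,D(QW_Z\|PW_Z)\quad\text{for all }Q\ll P.$$
Bob is strictly less noisy if this holds with $Y$ and $Z$ exchanged.

For example, Eve is strictly less noisy for binary symmetric channels with crossover probabilities $p$ for Bob and $q<p<1/2$ for Eve. Convexity gives $\eta=(1-2p)/(1-2q)$.

## III. The Secret-Key Capacity: Lower Bound

An *inner design* consists of:

- integers $m,M\ge1$;
- a pair $(\mathbf U,\mathbf X)$ on $\mathcal U\times\mathcal X^m$, where $\mathcal U$ is any finite set;
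- an acceptance set $\mathcal A\subseteq\mathcal U\times\mathcal Y^m$.

Let $(\mathbf Y,\mathbf Z)$ be the forward outputs for $\mathbf X$, and let $\Phi$ indicate the event $(\mathbf U,\mathbf Y)\in\mathcal A$. We require
$$a=\Pr(\Phi=1)>0,\qquad \epsilon=M\,(P_{\mathbf U}\times P_{\mathbf Y})(\mathcal A)\le\tfrac12.$$
Put $\Delta=h(\epsilon)+\epsilon\log M$ and $\Lambda=D(P_{\mathbf{UZ}|\Phi=1}\|P_{\mathbf U}\times P_{\mathbf Z|\Phi=1})$. Define
$$k=a(\log M-\Lambda)-I(\Phi;\mathbf Z|\mathbf U)-2\Delta,\qquad r=H(\Phi|\mathbf U)+\Delta. \tag{3}$$

**Theorem 1.** For every 2DMBC,
$$C_{sk}\ge\max\{L_A,L_B,L_A^*,L_B^*\},\qquad L_A^*=\sup\frac{kI_b+rR_b}{mI_b+r}. \tag{4}$$
The supremum is over inner designs and the variables in (1), and $L_B^*$ is defined with the parties exchanged.

*Proof:* Appendix A.

In the protocol, Alice sends many independent words from an inner code of size $M$. Bob decodes a block if exactly one codeword is accepted, and erases it otherwise. The outer code then tells Alice his results and extracts the key. Each block yields $k$ nats of key and needs $r$ nats of feedback.

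If $\Phi$ is independent of $(\mathbf U,\mathbf Z)$, then (3) becomes
$$k=a[\log M-I(\mathbf U;\mathbf Z)]-2\Delta,\qquad r=h(a)+\Delta. \tag{5}$$
Bob thus pays essentially only to say which blocks he kept. When forward uses are plentiful, he can wait for blocks on which his channel behaves better than Eve's.

## IV. The Secret-Key Capacity: Upper Bound

For $\lambda\ge1$, let
$$G(\lambda)=\sup\,[I(V;Y|T)-I(V;Z|T)-\lambda I(T,V;Y|X,Z)], \tag{6}$$
where the supremum is over joint distributions $P_XW_fP_{TV|XY}$.

**Definition 4.** For a forward DMBC with independent components, $\Gamma$ is the least $\mu\ge0$ such that
$$D(Q\tilde W\|PW_Y)-D(QW_Z\|PW_Z)\le(1+\mu)\,D(\tilde W\|W_Y|Q) \tag{7}$$
for all input distributions $Q\ll P$ and all channels $\tilde W\ll W_Y$. If there is no such $\mu$, then $\Gamma=\infty$.

**Theorem 2.**

(a) For every 2DMBC and every $\lambda\ge1$,
$$C_{sk}\le\max\{G(\lambda),\lambda C_b\}.$$

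(b) If the forward DMBC has independent components and $\Gamma<\infty$, then $C_{sk}\le(1+\Gamma)C_b$ and
$$C_{sk}\le\max_{P_{X_b}}\,[\Gamma\,I(X_b;Y_b,Z_b)+I(X_b;Y_b|Z_b)].$$

*Proof:* Appendix B.

## V. 2DMBCs with a Weak Backward Link

In this section the forward DMBC is fixed. Limits are taken as $C_b\downarrow0$ and are uniform over the backward DMBCs considered. All lower estimates come from Theorem 1.

**Theorem 3.** Let the forward DMBC have independent components.

(a) If $\Gamma<\infty$ and the backward DMBC is obversely degraded, then
$$C_{sk}=\max_{P_{X_b}}\,[\Gamma\,I(X_b;Y_b)+I(X_b;Y_b|Z_b)]-o(C_b). \tag{8}$$

(b) For arbitrary backward DMBCs, $\Gamma C_b-o(C_b)\le C_{sk}\le(1+\Gamma)C_b$ if $\Gamma<\infty$, and $C_{sk}/C_b\to\infty$ if $\Gamma=\infty$.

(c) If Eve is strictly less noisy and Bob's channel is positive, then $\Gamma\le\eta/(4(1-\eta)w^2)$.

*Proof:* Appendix C.

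Thus one nat of public feedback is worth $\Gamma$ nats of key in the limit, and one nat of secret feedback is worth $1+\Gamma$.

**Corollary 1.** Let the forward DMBC consist of independent binary symmetric channels, with crossover probabilities $p$ for Bob and $q$ for Eve, where $0<q<p<1/2$. For every backward DMBC,
$$\max\{L_A,L_B\}\le\frac{C_b}{p},\qquad L_A^*\ge(\Gamma-o(1))\,C_b,\qquad 1+\Gamma\ge\max_{0\le t\le q}\frac{h(q)-h(t)}{d(t\|p)}.$$
For fixed $p$, we have $\Gamma\to\infty$ as $q\uparrow p$.

*Proof:* Appendix C.

For $p=0.1$ and $q=0.099$, the choice $t=0.098$ gives $\Gamma\ge98$, while the earlier bound is at most $10\,C_b$.

Zeros in Bob's channel can change the order of growth. For $\mathcal B\subseteq\mathcal X$, call a letter $y$ *foreign to $\mathcal B$* if $W_Y(y|x')=0$ for all $x'\in\mathcal B$. Let $\pi_Y(\mathcal B,x)$ be the probability that input $x$ produces such a letter. Define foreign letters and $\pi_Z(\mathcal B,x)$ for Eve in the same way.

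**Definition 5.** $\Theta$ is the least $\theta\ge0$ such that
$$t-\pi_Z(\mathcal B,x)\le\theta\,d(t\|\pi_Y(\mathcal B,x))$$
for all $\mathcal B$, $x$ and $t\in[0,1]$ for which the divergence is finite.

**Theorem 4.** Let the forward DMBC have independent components, with Eve strictly less noisy. Then $\Theta<\infty$ and, for arbitrary backward DMBCs,
$$C_{sk}=(\Theta+o(1))\,C_b\log\frac1{C_b}. \tag{9}$$

*Proof:* Appendix D.

For example, take independent erasure channels that deliver the input with probability $\beta$ to Bob and $\zeta$ to Eve, where $0<\beta<\zeta<1$. Then
$$\Theta=\max_{\zeta\le t\le1}\frac{t-\zeta}{d(t\|\beta)}.$$

More generally, suppose Eve is strictly less noisy and any two rows of $W_Z$ share an output letter. If $W_Y(y|x')=0$ for some $y,x'$, then $\mathcal B=\{x'\}$ shows that $\Theta>0$. Otherwise Bob's channel is positive and $\Gamma<\infty$. So every such forward DMBC falls in the logarithmic regime or the linear regime.

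**Theorem 5.** Let the forward DMBC have independent components, with Bob strictly less noisy and his channel positive. Put $\lambda_0=1+5/(4(1-\eta)w^2)$. Then $C_{sk}=C_s$ for every backward DMBC with $C_b\le C_s/\lambda_0$.

*Proof:* Appendix E.

For binary symmetric channels with $0<p<q<1/2$ and small $C_b$, the capacity is therefore exactly $h(q)-h(p)$. The upper bound of [1] is at least $h(p+q-2pq)-h(p)$, which is strictly larger.

## VI. Conclusion

Inner coding with selective decoding improves the two-round lower bound for the 2DMBC setup, by an unbounded factor on binary symmetric channels. In the regimes of (8) and (9), further rounds improve only the error terms. We leave open the exact linear coefficient for general backward DMBCs, and the leading term for general forward DMBCs.

## Appendix A: Proof of Theorem 1, the lower bound

Draw a codebook $\mathcal C=(\mathbf U_1,\dots,\mathbf U_M)$ i.i.d. from $P_{\mathbf U}$. Alice picks a uniform index $J$ and sends $\mathbf X\sim P_{\mathbf X|\mathbf U}(\cdot|\mathbf U_J)$. Bob sets $V=j$ if $j$ is the only index with $(\mathbf U_j,\mathbf Y)\in\mathcal A$, and sets $V=0$ otherwise.

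Let $\Phi$ indicate that $(\mathbf U_J,\mathbf Y)\in\mathcal A$, and put $V^\circ=\Phi J$. Then $V\ne V^\circ$ only if some other codeword is accepted, which has probability at most $\epsilon$. By Fano's inequality, $H(V|V^\circ)$ and $H(V^\circ|V)$ are at most $\Delta$.

**Feedback analysis.** We have
$$H(V|J,\mathcal C)\le H(V^\circ|J,\mathcal C)+\Delta=H(\Phi|\mathbf U)+\Delta=r.$$

**Secrecy analysis.** Given $\Phi=1$, the index $J$ is still uniform. Given also $J=j$, the pair $(\mathbf U_j,\mathbf Z)$ has law $P_{\mathbf{UZ}|\Phi=1}$, and the other codewords are independent with law $P_{\mathbf U}$. This conditional law of $(\mathcal C,\mathbf Z)$ has divergence $\Lambda$ from $P_{\mathbf U}^M\times P_{\mathbf Z|\Phi=1}$. Hence $I(J;\mathbf Z,\mathcal C|\Phi=1)\le\Lambda$, and
$$\begin{aligned}
H(V|\mathbf Z,\mathcal C)&\ge H(\Phi|\mathbf Z,\mathcal C)+aH(J|\mathbf Z,\mathcal C,\Phi=1)-\Delta\\
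&\ge H(\Phi|\mathbf U,\mathbf Z)+a(\log M-\Lambda)-\Delta.
\end{aligned}$$

**Key derivation.** For a fixed codebook, put $r_{\mathcal C}=H(V|J)$ and $k_{\mathcal C}=H(V|\mathbf Z)-H(V|J)$. We have shown that $\mathbb Er_{\mathcal C}\le r$ and $\mathbb Ek_{\mathcal C}\ge k$.

Assume $I_b>0$, since otherwise $R_b=0$ and there is nothing to prove. Apply Lemma 1 to the DMBC $J\to(\mathbf Y,\mathbf Z)$, each use of which costs $m$ forward uses. Allow $\rho/I_b$ backward uses per block, where $\rho>r_{\mathcal C}$. This gives
$$(mI_b+\rho)\,C_{sk}\ge k_{\mathcal C}I_b+\rho R_b.$$
By continuity the inequality holds for all real $\rho\ge r_{\mathcal C}$. Take $\rho=r_{\mathcal C}+r-\mathbb Er_{\mathcal C}$ and average over $\mathcal C$. The result is $(mI_b+r)C_{sk}\ge kI_b+rR_b$, so $C_{sk}\ge L_A^*$. Symmetry and Lemma 1 give the other terms of (4). ∎

## Appendix B: Proof of Theorem 2, the upper bound

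Fix an $(R,\delta)$-secure protocol with $\delta\le1/2$. Bold letters now denote whole sequences, and $S_A,S_B$ are the outputs of Alice and Bob. By Fano's inequality, $H(S_A|S_B)$ and $H(S_B|S_A)$ are at most $F=h(\delta)+\delta c_0(n_f+n_b)$. Therefore
$$(1-\delta)(R-\delta)(n_f+n_b)\le H(S_A|\mathbf Z,\mathbf Z_b)+F, \tag{10}$$
and $F/(n_f+n_b)\to0$ as $\delta\to0$.

Let $\alpha_A(\mathbf x,s_A|\mathbf y_b)$ be the probability, over Alice's private randomness, that she produces $(\mathbf x,s_A)$ when fed $\mathbf y_b$. Define $\alpha_B$ likewise. The law of the protocol is
$$\mathsf P=\alpha_A(\mathbf x,s_A|\mathbf y_b)\,\alpha_B(\mathbf x_b,s_B|\mathbf y)\,W_f^{n_f}(\mathbf y,\mathbf z|\mathbf x)\,W_b^{n_b}(\mathbf y_b,\mathbf z_b|\mathbf x_b). \tag{11}$$

Let $X_b$ have the time-averaged law of the backward inputs, and let $\omega$ be the resulting law of $(Y_b,Z_b)$. Let $\mathsf P'$ be the law of the same protocol when the backward outputs are drawn i.i.d. from $\omega$, regardless of the inputs. Then $\mathsf P\ll\mathsf P'$ and
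$$D(\mathsf P\|\mathsf P')=n_bI(X_b;Y_b,Z_b). \tag{12}$$
The factorization shows two facts about $\mathsf P'$:

- **(i)** Given $(\mathbf X,S_A,\mathbf Z_b)$, the pair $(\mathbf Y,\mathbf Z)$ has law $W_f^{n_f}(\cdot|\mathbf X)$.
- **(ii)** Given all other variables, $(\mathbf X_b,S_B)$ has law $\alpha_B(\cdot|\mathbf Y)$.

Entropies and mutual informations of protocol variables are taken under $\mathsf P$.

**Part (a).** Replace $Z_b$ by a constant, which only weakens Eve. Put
$$\rho=\sum_iI(S_A,\mathbf X,\mathbf Z,Y^{i-1};Y_i|X_i,Z_i)=\mathbb E\log\frac{\mathsf P(\mathbf Y|\mathbf X,\mathbf Z,S_A)}{\prod_iW_f(Y_i|X_i,Z_i)}.$$
Apply the chain rule to (12), in the order $(\mathbf X,\mathbf Z,S_A)$, $\mathbf Y$, $S_B$. By (i) and (ii),
$$\rho+I(S_A;S_B|\mathbf Y)\le n_bC_b. \tag{13}$$

Let $T_i=(Y^{i-1},Z_{i+1}^{n_f})$. By (11), $(T_i,S_A)\leftrightarrow(X_i,Y_i)\leftrightarrow Z_i$, so $(T_i,S_A)$ is admissible as $(T,V)$ in (6). The Csiszár sum identity [24] gives
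$$I(S_A;\mathbf Y)-I(S_A;\mathbf Z)=\sum_i[I(S_A;Y_i|T_i)-I(S_A;Z_i|T_i)]\le n_fG(\lambda)+\lambda\rho.$$
Add $H(S_A|\mathbf Y)\le I(S_A;S_B|\mathbf Y)+F$. Using (13) and $\lambda\ge1$, we get
$$H(S_A|\mathbf Z)\le n_fG(\lambda)+n_b\lambda C_b+F.$$
With (10), this proves (a).

**Lemma 2.** If (7) holds for $(W_Y,W_Z)$ and all admissible $P,Q,\tilde W$, then the same is true of $(W_Y^n,W_Z^n)$, with the same $\mu$.

*Proof.* Take arbitrary block distributions $Q\ll P$ and a block channel $\tilde W\ll W_Y^n$. Extend $Q$ to $(\mathbf X,\mathbf Y,\mathbf Z)$ through $\tilde W\times W_Z^n$, and $P$ through $W_Y^n\times W_Z^n$. With $T_i=(Y^{i-1},Z_{i+1}^n)$, telescoping gives
$$D(Q_{\mathbf Y}\|P_{\mathbf Y})-D(Q_{\mathbf Z}\|P_{\mathbf Z})=\sum_i\mathbb E_Q\big[D(Q_{Y_i|T_i}\|P_{Y_i|T_i})-D(Q_{Z_i|T_i}\|P_{Z_i|T_i})\big].$$
Given $T_i$, the channel from $X_i$ to $Z_i$ is $W_Z$ under both laws, and the channel from $X_i$ to $Y_i$ is $W_Y$ under $P$. By (7), the $i$th term is at most $1+\mu$ times
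$$\mathbb E_QD(Q_{Y_i|X_iT_i}\|W_Y(\cdot|X_i))\le\mathbb E_QD(Q_{Y_i|\mathbf XY^{i-1}}\|W_Y(\cdot|X_i)).$$
This inequality uses convexity and the independence of $\mathbf Y$ and $\mathbf Z$ given $\mathbf X$. The right sides sum to $D(\tilde W\|W_Y^n|Q)$. ∎

**Part (b).** Write $D[\cdot]$ for the divergence between the marginals of $\mathsf P$ and $\mathsf P'$ on the listed variables. Put
$$A=(\mathbf X,S_A,\mathbf Z_b),\qquad B=(\mathbf Y,\mathbf Z_b,\mathbf X_b,S_B).$$
Apply Lemma 2 with $P=\mathsf P'_{\mathbf X|\mathbf z_b}$, $Q=\mathsf P_{\mathbf X|s_A,\mathbf z_b}$ and $\tilde W=\mathsf P_{\mathbf Y|\mathbf X,s_A,\mathbf z_b}$. Average over $(s_A,\mathbf z_b)$ under $\mathsf P$ and use (i):
$$I(S_A;\mathbf Y|\mathbf Z_b)-I(S_A;\mathbf Z|\mathbf Z_b)+D[\mathbf Y,\mathbf Z_b]-D[\mathbf Z,\mathbf Z_b]\le(1+\Gamma)(D[A,\mathbf Y]-D[A]). \tag{14}$$

Under both laws, $\mathbf Z$ is obtained from $A$ through $W_Z^{n_f}$. So $D[\mathbf Z,\mathbf Z_b]\le D[A]$. By (ii),
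$$D[A,B]-D[B]=I(A;B|\mathbf Y,\mathbf Z_b)+D[A,\mathbf Y]-D[\mathbf Y,\mathbf Z_b].$$
Also $H(S_A|\mathbf Y,\mathbf Z_b)\le I(A;B|\mathbf Y,\mathbf Z_b)+F$. Combining these three facts with (14) gives
$$\begin{aligned}
H(S_A|\mathbf Z,\mathbf Z_b)&\le\Gamma D[A,\mathbf Y]+D[A,B]-D[B]+F\\
&\le(1+\Gamma)D(\mathsf P\|\mathsf P')-D[B]+F.
\end{aligned} \tag{15}$$

To bound $D[B]$, let $\mathsf P''$ be the law of the protocol over the backward channel $W_b(z|x)\,\omega(y|z)$. On the support of $\mathsf P'$, the ratio $\mathsf P''/\mathsf P'=\prod_jW_b(z_{b,j}|x_{b,j})/\omega(z_{b,j})$ is a function of $B$. Hence
$$D[B]=D(\mathsf P_B\|\mathsf P''_B)+n_bI(X_b;Z_b)\ge n_bI(X_b;Z_b).$$
By (12) and (15),
$$H(S_A|\mathbf Z,\mathbf Z_b)\le n_b[\Gamma I(X_b;Y_b,Z_b)+I(X_b;Y_b|Z_b)]+F.$$
With (10), this proves the second bound of (b). Replacing $Z_b$ by a constant gives the first. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1, the linear regime

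**Lemma 3.** For independent components and $0\le\mu<\Gamma$, some inner design has $k>\mu r$.

*Proof.* Choose $P,Q,\tilde W$ that violate (7). Let $U$ be Bernoulli with parameter $\xi$. Given $U=1$, draw $X\sim Q$ and $Y\sim\tilde W(\cdot|X)$. Given $U=0$, draw $X\sim P$ and $Y\sim W_Y(\cdot|X)$. In both cases draw $Z\sim W_Z(\cdot|X)$.

Call this law $\tau$, and put $I_Y=I_\tau(U;Y)$, $I_Z=I_\tau(U;Z)$ and $E=D(\tau_{Y|UX}\|W_Y|\tau_{UX})$. Then
$$I_Y=\xi D(Q\tilde W\|PW_Y)-O(\xi^2),\qquad I_Z\le\xi D(QW_Z\|PW_Z),\qquad E=\xi D(\tilde W\|W_Y|Q).$$
So for small $\xi$ there is $\nu>0$ with
$$I_Y-I_Z-E-\nu>\mu E. \tag{16}$$
By continuity, we may perturb $\tau_{UXY}$ within its support so that it is rational and (16) still holds.

Let $m$ be a large multiple of its denominator. Take $(\mathbf U,\mathbf X)$ uniform on the type class of $\tau_{UX}$, and let $\mathcal A$ be the type class of $\tau_{UY}$. By permutation symmetry, every value of $(\mathbf U,\mathbf X)$ has the same acceptance probability. Since the components are independent, $\Phi$ is independent of $(\mathbf U,\mathbf Z)$, and (5) applies. Type counting [24] gives
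$$a\ge e^{-mE-O(\log m)},\qquad (P_{\mathbf U}\times P_{\mathbf Y})(\mathcal A)\le e^{-mI_Y+O(\log m)}.$$

It also gives $P_{\mathbf X|\mathbf U}\le m^{O(1)}\tau_{X|U}^m$, and hence $P_{\mathbf Z|\mathbf U}\le m^{O(1)}\tau_{Z|U}^m$. Each coordinate of $(\mathbf U,\mathbf Z)$ has law $\tau_{UZ}$, so
$$I(\mathbf U;\mathbf Z)\le\mathbb E\log\frac{P_{\mathbf Z|\mathbf U}(\mathbf Z|\mathbf U)}{\tau_Z^m(\mathbf Z)}\le mI_Z+O(\log m).$$

Take $M=\lceil e^{m(I_Y-E-\nu)}\rceil$. Then $\epsilon$ and $\Delta$ are at most $e^{-m(E+\nu)+O(\log m)}=o(a)$. Since $h(a)\le a(1+\log(1/a))$,
$$k\ge a\,[m(I_Y-I_Z-E-\nu)-O(\log m)],\qquad r\le a\,[mE+O(\log m)].$$
By (16), $k>\mu r$ for large $m$. ∎

**Parts (a) and (b).** The design of Lemma 3 depends only on $\mu$ and the forward DMBC. Since $I_b\le C_b$,
$$L_A^*\ge\frac{\mu I_b+R_b}{1+mC_b/r}.$$
Take $U_b=X_b$ and $T_b$ constant. For (a), use the input that attains the maximum in (8), and note that $R_b=I(X_b;Y_b|Z_b)\le C_b$. For (b), use a capacity-achieving input. Letting $C_b\to0$ and then $\mu\uparrow\Gamma$ gives the lower estimates when $\Gamma>0$. When $\Gamma=0$, they follow from $L_A\ge R_b$.

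The upper estimates follow from Theorem 2(b), because obverse degradedness gives $I(X_b;Y_b,Z_b)=I(X_b;Y_b)$.

**Lemma 4.** Let $u,v,u',v'$ be distributions on $\mathcal Y$, with all entries of $u$ and $v$ at least $w$. Put $D_*=D(u\|v)$, $D_u=D(u'\|u)$ and $D_v=D(v'\|v)$. Then
$$D(u'\|v)\le D_*+D_u+\frac{\sqrt{D_*D_u}}{w},\qquad D(u'\|v')\ge D_*-\frac{\sqrt{D_*}}{w}\big(\sqrt{D_u}+\sqrt{D_v}\big).$$

*Proof.* Let $f=\log(u/v)$. By Pinsker's inequality, $|f|$ and $|e^f-1|$ are at most $\sqrt{D_*/2}/w$. Also $\|u'-u\|_1\le\sqrt{2D_u}$ and $\|v'-v\|_1\le\sqrt{2D_v}$. Insert these bounds in
$$D(u'\|v)=D_u+D_*+\langle u'-u,f\rangle$$
and in the variational inequality
$$D(u'\|v')\ge\langle u',f\rangle-\langle v',e^f-1\rangle=D_*+\langle u'-u,f\rangle-\langle v'-v,e^f-1\rangle.\qquad∎$$

**Part (c).** Take $u=QW_Y$, $v=PW_Y$ and $u'=Q\tilde W$. Put $D_Z=D(QW_Z\|PW_Z)$ and $D_0=D(\tilde W\|W_Y|Q)$. Then $D_*\le\eta D_Z$ and $D_u\le D_0$. Lemma 4 gives
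$$D(Q\tilde W\|PW_Y)\le\eta D_Z+D_0+\frac{\sqrt{\eta D_ZD_0}}{w}\le D_Z+\Big(1+\frac{\eta}{4(1-\eta)w^2}\Big)D_0.\qquad∎$$

**Proof of Corollary 1.** For any input law, $P_{X|Y}(x|y)\ge pP_X(x)$. The channel $P_{X|Y}$ is therefore a mixture that ignores its input with probability $p$. By convexity, any $V$ in Lemma 1 satisfies
$$I(V;X)\le(1-p)I(V;Y)=(1-p)[I(V;X)+I(V;Y|X)].$$
The constraint in Lemma 1 then gives $n_fI(V;X)\le\frac{1-p}{p}n_bC_b$. Since $R_b\le C_b$, we get $L_A\le C_b/p$. Also $L_B\le\max\{C_b,C_s\}=C_b$.

The estimate for $L_A^*$ was proved above. For the bound on $\Gamma$, use (7) with $P$ uniform, $Q$ concentrated at $0$, and $\tilde W(1|0)=t$. Finally, for $q\ge p/2$ take $t=2q-p$. Then
$$h(q)-h(t)\ge(p-q)\log\frac{1-p}{p},\qquad d(t\|p)\le\frac{4(p-q)^2}{p(1-p)},$$
so the ratio diverges as $q\uparrow p$. ∎

## Appendix D: Proof of Theorem 4, the logarithmic regime

**Finiteness.** Let $\mathcal B$ be nonempty, and let $P_{\mathcal B}$ be uniform on it. In Definition 3, take $Q$ concentrated at $x$ and $P=(1-\xi)P_{\mathcal B}+\xi Q$. Dividing by $\log(1/\xi)$ and letting $\xi\to0$ gives $\pi_Y\le\eta\pi_Z$. Thus either $\pi_Y=0$, which forces $t=0$, or $d(t\|\pi_Y)$ is bounded away from zero on $t\ge\pi_Z$. The empty set imposes no constraint. Hence $\Theta<\infty$.

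**Achievability.** Assume $\Theta>0$. Fix a nonempty $\mathcal B$, an input $x$, and a rational $t$ with $0<\pi_Y<\pi_Z<t\le1$. Fix $\ell$ such that $t\ell$ is an integer.

A block has $\ell$ frames of length $N$, and $\mathbf U$ is uniform on $\{1,\dots,N\}^\ell$. In each frame, Alice sends $x$ at the position named by $\mathbf U$, and i.i.d. letters from $P_{\mathcal B}$ elsewhere. The set $\mathcal A$ accepts a word if at least $t\ell$ of the positions it names carry letters foreign to $\mathcal B$.

The flag $\Phi$ depends only on Bob's outputs at the $\ell$ pulses, so it is independent of $(\mathbf U,\mathbf Z)$. The probability $a\in(0,1)$ does not depend on $N$, and
$$a\ge e^{-\ell d(t\|\pi_Y)}/(\ell+1).$$
Each frame contains at most one foreign letter, so $(P_{\mathbf U}\times P_{\mathbf Y})(\mathcal A)\le2^\ell N^{-t\ell}$.

In each frame, Eve's letter at the pulse is foreign with probability $\pi_Z$, independently of the position. In that case she learns at most $\log N$. Otherwise her frame, given the position, has divergence $O(1)$ from $(P_{\mathcal B}W_Z)^N$. Hence $I(\mathbf U;\mathbf Z)\le\ell\pi_Z\log N+O(1)$.

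Take $M=\lfloor N^{t\ell}/\log^2N\rfloor$. As $N\to\infty$ we have $\Delta\to0$, and (5) gives
$$k\ge a\ell(t-\pi_Z-o(1))\log N,\qquad r\to h(a).$$
Put $L=\log(1/C_b)$ and $N=\lfloor1/(LC_b)\rfloor$. Then $mC_b\to0$ and $\log N\sim L$. With $I_b=C_b$,
$$\liminf\frac{L_A^*}{C_bL}\ge\frac{a\ell(t-\pi_Z)}{h(a)}\ge\frac{\ell(t-\pi_Z)}{\ell d(t\|\pi_Y)+\log(\ell+1)+1}.$$
Letting $\ell\to\infty$ and optimizing over $\mathcal B,x,t$ gives $\Theta$.

**Lemma 5.** Let Eve be strictly less noisy and let $\gamma>\Theta$. For all large $L$, (7) holds with $\mu=\gamma L$ whenever $\min_xP(x)\ge e^{-L}$.

*Proof.* Suppose it fails along a sequence with $L\to\infty$. Write
$$\sigma=D(Q\tilde W\|PW_Y),\quad D_Y=D(QW_Y\|PW_Y),\quad D_Z=D(QW_Z\|PW_Z),\quad D_0=D(\tilde W\|W_Y|Q).$$
Then
$$\sigma>D_Z+\gamma LD_0. \tag{17}$$
In particular, $D_Y\le\eta D_Z\le\eta\sigma$ and $D_0=o(\sigma)$.

Pass to a subsequence on which each $Q(x)/\sigma$ converges in $[0,\infty]$. Call $x$ *light* if the limit is zero, and *heavy* otherwise. Let $Q_0$ be the restriction of $Q$ to heavy inputs. Extend $D$ to nonnegative vectors by summing $\varphi(u,v)=u\log(u/v)-u+v\ge0$ over the coordinates.

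Put $\mathcal B(x,s)=\{x':P(x')\ge Q(x)e^{-s}\}$. For $K\in\{\tilde W,W_Y,W_Z\}$, define
$$J_K=\sum_{x\text{ light}}Q(x)\int_0^LK(\text{letters foreign to }\mathcal B(x,s)\mid x)\,ds.$$
For $K=\tilde W$, foreign letters are still defined by $W_Y$. We claim that
$$\begin{aligned}
\sigma&=D(Q_0W_Y\|PW_Y)+J_{\tilde W}+o(\sigma),\\
D_Y&=D(Q_0W_Y\|PW_Y)+J_{W_Y}+o(\sigma),\\
D_Z&=D(Q_0W_Z\|PW_Z)+J_{W_Z}+o(\sigma).
\end{aligned} \tag{18}$$

To prove the first two lines, fix $K\in\{\tilde W,W_Y\}$ and a letter $y$. Put
$$v=PW_Y(y),\quad u=QW_Y(y),\quad u_0=Q_0W_Y(y),\quad c_x=Q(x)K(y|x),\quad c=\sum_xc_x.$$
Let $P^*$ be the largest $P(x')$ with $W_Y(y|x')>0$. Then $v/P^*$ lies between two positive constants. The letter $y$ is foreign to $\mathcal B(x,s)$ exactly when $s<\log(Q(x)/P^*)$, and this threshold is at most $L$. So $y$ contributes $j+o(\sigma)$ to $J_K$, where
$$j=\sum_{x\text{ light}}c_x\log_+\frac{Q(x)}{v}.$$
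It remains to show that $\varphi(c,v)=\varphi(u_0,v)+j+o(\sigma)$.

*Case 1: some heavy input can produce $y$ under $W_Y$.* Then $\sigma=O(u)$. Since $\varphi(u,v)\le\sigma$, the ratio $v/u$ stays in a compact subset of $(0,\infty)$. Thus $u\log^2(u/v)=O(\sigma)$, and eventually $j=0$.

If $\varphi(u',u)=o(\sigma)$, then $u'/u\to1$ and $(u'-u)^2/u=o(\sigma)$. Therefore
$$\varphi(u',v)-\varphi(u,v)=\varphi(u',u)+(u'-u)\log(u/v)=o(\sigma).$$
This applies to $u'=c$, because $\varphi(c,u)\le D_0$. It also applies to $u'=u_0$, because $\varphi(u_0,u)\le u-u_0=o(\sigma)$. Subtracting the two results settles this case.

*Case 2: no heavy input can produce $y$.* Then $u_0=0$, $\varphi(u_0,v)=v$ and $c=o(\sigma)$. From $(\sqrt c-\sqrt v)^2\le\varphi(c,v)\le\sigma$ we get $v=O(\sigma)$. Hence $c\log_+(v/c)\le2\sqrt{cv}=o(\sigma)$, and
$$\varphi(c,v)=v+c\log_+(c/v)+o(\sigma).$$
Moreover,
$$|c\log_+(c/v)-j|\le\sum_{x\text{ light}}c_x\Big(\log\frac c{c_x}+\log\frac{Q(x)}{c_x}\Big)\le\sum_{x\text{ light}}(c+Q(x))=o(\sigma).$$

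This proves the first two lines of (18). The third is the same argument with $W_Z$ in place of both $K$ and $W_Y$.

Now let $s_0$ be the total mass of $Q_0$. For either channel $W$,
$$D(Q_0W\|PW)=s_0D((Q_0/s_0)W\|PW)+\varphi(s_0,1),$$
where the first term is zero if $s_0=0$. So Definition 3 gives $D(Q_0W_Y\|PW_Y)\le D(Q_0W_Z\|PW_Z)$. Definition 5 and data processing give $J_{\tilde W}-J_{W_Z}\le\Theta LD_0$. By (17) and (18),
$$\gamma LD_0\le\sigma-D_Z\le\Theta LD_0+o(\sigma),$$
and so $LD_0=o(\sigma)$.

For $\xi>0$, put $\kappa=(e^\xi-1)/\xi>1$. The variational formula for divergence gives $t\le\kappa\pi+d(t\|\pi)/\xi$. Hence $J_{\tilde W}\le\kappa J_{W_Y}+LD_0/\xi$, and (18) yields
$$\sigma\le\kappa D_Y+o(\sigma)\le\kappa\eta\sigma+o(\sigma).$$
Choosing $\xi$ so that $\kappa\eta<1$ gives a contradiction. ∎

**Converse.** Fix $\gamma>\Theta$ and let $L=\log(1/C_b)$ be large. Take any $(T,V)$ in (6). For each value $t$ of $T$, put
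$$P^t(x)=(1-|\mathcal X|C_b)P_{X|T}(x|t)+C_b.$$
Then
$$I(V;Y|T)\le\mathbb ED(P_{Y|TV}\|P^TW_Y),$$
$$\mathbb ED(P_{Z|TV}\|P^TW_Z)\le I(V;Z|T)-\log(1-|\mathcal X|C_b).$$
Apply Lemma 5 with $P=P^t$, $Q=P_{X|tv}$ and $\tilde W=P_{Y|X,tv}$. Since the components are independent, $P_{Z|tv}=QW_Z$, and the average of $D(\tilde W\|W_Y|Q)$ is $I(T,V;Y|X)=I(T,V;Y|X,Z)$. Therefore
$$G(1+\gamma L)\le-\log(1-|\mathcal X|C_b)=O(C_b).$$
Theorem 2(a) gives $C_{sk}\le(\gamma+o(1))C_bL$. Letting $\gamma\downarrow\Theta$ completes the proof. ∎

## Appendix E: Proof of Theorem 5, optimality of one-way coding

Wiretap coding [4] gives $C_{sk}\ge C_s$. By Theorem 2(a), it suffices to prove $G(\lambda_0)\le C_s$.

Take $(T,V)$ in (6). Put $T'=(T,V)$, $\rho=I(T';Y|X)=I(T';Y|X,Z)$ and $c=1/(4(1-\eta)w^2)$. The second bound of Lemma 4 implies
$$\eta D(u\|v)\le D(u'\|v')+c\big(\sqrt{D_u}+\sqrt{D_v}\big)^2. \tag{19}$$

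First use (19) with $u=W_Y(\cdot|X)$, $v=P_{X|T'}W_Y$, $u'=P_{Y|XT'}$ and $v'=P_{Y|T'}$. Here $\mathbb ED_u=\rho$ and $\mathbb ED_v\le\rho$. Since Bob is strictly less noisy,
$$I(X;Z|T')\le\eta\,\mathbb ED(u\|v)\le I(X;Y|T')+4c\rho.$$

Next use (19) with $u=P_{X|T}W_Y$, $u'=P_{Y|T}$ and $v=v'=P_Y$. Here $\mathbb ED_u\le\rho$ and $D_v=0$, so
$$I(T;Z)\le I(T;Y)+c\rho.$$

The chain rule and $I(T';Z|X)=0$ now give
$$\begin{aligned}
I(V;Y|T)-I(V;Z|T)={}&I(X;Y)-I(X;Z)+\rho\\
&+[I(X;Z|T')-I(X;Y|T')]+[I(T;Z)-I(T;Y)]\\
\le{}&C_s+(1+5c)\rho.
\end{aligned}$$
Since $1+5c=\lambda_0$, we obtain $G(\lambda_0)\le C_s$. ∎
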